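# When do non-Gaussian bases yield deep equilibrium kernels? An exact criterion for i.i.d. entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) on the features of a latent variable model induces a recursion on kernels, called a deep equilibrium kernel (DEKer). Tsuchida & Ong (2023) computed this recursion when each step uses a fresh Gaussian $d\times m$ basis and $d,m\to\infty$ with $d/m\to0$. We keep their limit and step size, but allow any i.i.d. entries of mean zero and variance one, with a law that may depend on the dimensions. From Gaussian initial features, their update rule is valid for every model with bounded continuous activations if and only if the entries satisfy Lindeberg's condition at the scale $(dm)^{1/4}$. For activations growing like $|x|^q$ with $0<q\le1$, the exact criterion has one further truncated moment condition. In particular, a basis with $k$ nonzero entries on average can reproduce the rule precisely when $k/\sqrt{dm}\to\infty$. Under the weaker Lindeberg condition at the scale $\sqrt m$, we find every subsequential limit for bounded continuous activations. Each is a deterministic recursion on infinitely divisible laws.

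## 1 Introduction

A feature may be specified as the output of an iterative procedure, as in a deep equilibrium model (Bai et al., 2019). Inner products of such features form a kernel that changes with each iteration. Tsuchida & Ong (2023, Theorem 4) studied features obtained by SGD in an exponential family model with a random basis $\mathsf V\in\mathbb R^{d\times m}$. They showed that in a high dimensional limit, the kernel follows a deterministic update rule $\mathsf G$.

Their argument uses Gaussian entries twice: to replace $\mathsf V\mathsf V^\top/m$ by the identity, and to identify the law of the preactivations. It therefore does not say whether $\mathsf G$ survives for a quantised, sparse or heavy-tailed basis, or what replaces $\mathsf G$ if it does not.

### 1.1 Our contribution: an exact criterion and an update rule on laws

We consider standardised i.i.d. entries, finitely many inputs, and the limit and step size of Tsuchida & Ong.

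- **An exact criterion (Theorem 2).** For each $q\in[0,1]$, we characterise the entry laws for which $\mathsf G$ is valid, from Gaussian initial features, for all models with continuous activations of growth order $q$. For bounded activations, every fixed standardised law qualifies.
- **A general update rule (Theorem 3).** Under Lindeberg's condition at the scale $\sqrt m$, and growth and continuity conditions on the activations, the kernel has a deterministic limit even when $\mathsf G$ fails. The limit is indexed by a probability measure $\Pi$ obtained from the entry laws, and $\mathsf G$ is the case $\Pi=\delta_0$.
- **Equilibrium (Corollary 4).** For bounded Lipschitz activations and sufficiently strong regularisation, the general rule has a unique fixed point. SGD reaches the corresponding kernel however quickly or slowly the number of steps grows with the dimensions.

The scale $(dm)^{1/4}$ has a simple origin. After one step, a preactivation is a sum of $dm$ terms, normalised by $\sqrt{dm}$. Each term contains a product of two basis entries, one from each of two successive bases. These products must be small compared with $\sqrt{dm}$.

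## 2 Background

### 2.1 Notation

All limits are taken along an index $n\to\infty$, which we usually suppress. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbb E[U;\mathcal E]$ for $\mathbb E[U\mathbf 1_{\mathcal E}]$, and $\mathcal W_2$ for the quadratic Wasserstein distance. Appendix A lists the main symbols.

### 2.2 SGD in a latent variable model

A *model* is an exponential family with sufficient statistic $T$ and log partition function $A$, together with a canonical nonlinearity $R$. Its *activations* are $\rho=R'$ and $\sigma=(A\circ R)'$. An input $X$ is mapped to data $\Gamma(X)=(\gamma_i(X))_{i\le d}$. For regularisation strength $\lambda>0$, the stochastic gradient at a feature $\phi\in\mathbb R^m$ is (Tsuchida & Ong, 2023, equation 20)
$$\sqrt{m/d}\,\lambda\phi-\tfrac1d\mathsf V^\top\big(T(\Gamma(X))\odot\rho(\mathsf V\phi)-\sigma(\mathsf V\phi)\big).$$

Fix inputs $X_1,\dots,X_N$. Let the columns of $\psi^{(t)}\in\mathbb R^{m\times N}$ be their features after $t$ steps, and let $\overline\Psi^{(t)}=\psi^{(t)\top}\psi^{(t)}$ be the finite kernel matrix. Define $y_i=(T(\gamma_i(X_a)))_{a\le N}$ and $f:\mathbb R^N\times\mathbb R^N\to\mathbb R^N$ by
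$$f(y,z)_a=\lambda^{-1}\big(y_a\rho(z_a)-\sigma(z_a)\big).$$
Write $V_i^\top$ for the $i$th row of the basis $\mathsf V^{(t)}$. With step size $\alpha^{(t)}$ and $\beta^{(t)}=\alpha^{(t)}\lambda\sqrt{m/d}$, the SGD update is
$$\psi^{(t+1)}=(1-\beta^{(t)})\psi^{(t)}+\frac{\beta^{(t)}}{\sqrt{dm}}\sum_{i=1}^dV_iF_i^\top,\qquad F_i=f\big(y_i,\psi^{(t)\top}V_i\big).\tag{1}$$

### 2.3 The Gaussian update rule

Let $C_{ab}$ and $\mu_a$ be the limits of $\frac1d\sum_iy_{ia}y_{ib}$ and $\frac1d\sum_iy_{ia}$. For Gaussian bases with $d/m\to0$ and $\beta^{(t)}\to1$, the rule of Tsuchida & Ong is $\Psi^{(t+1)}=\mathsf G(\Psi^{(t)})$, where
$$\mathsf G(\Phi)_{ab}=\frac1{\lambda^2}\,\mathbb E_{Z\sim\mathcal N(0,\Phi)}\Big[C_{ab}\rho(Z_a)\rho(Z_b)-\mu_a\rho(Z_a)\sigma(Z_b)-\mu_b\sigma(Z_a)\rho(Z_b)+\sigma(Z_a)\sigma(Z_b)\Big].\tag{2}$$

### 2.4 Related work

**Wide networks with non-Gaussian weights.** Hanin (2023) established Gaussian process limits for general weights with finite moments. Golikov & Yang (2022) treated programs that also use transposed weights. Quantitative limits were obtained by Balasubramanian & Ross (2025), Celli (2026) and Giovagnini et al. (2026), the last for smooth bounded activations and a fixed law with a finite third moment. These are sufficient conditions. In a feedforward network each matrix acts once, whereas in equation 1 the coefficient $F_i$ depends on the row that it multiplies.

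**Iterative algorithms.** Universality of approximate message passing is known for sparse and heavy-tailed ensembles (Wang et al., 2022) and under a fourth moment tail condition (Dwivedi & Kim, 2026). That theory concerns one reused matrix with comparable dimensions. Gheissari & Jagannath (2025) proved universality of the ODE limits of online SGD for product laws and delocalised initialisations.

**Long random matrices.** The normalisation $\sqrt{dm}$ appears in the semicircle law of Bai & Yin (1988), and truncation near $(dm)^{1/4}$ is used in that literature (Chen & Pan, 2012). The closest precedent for our sparse threshold is the work of Stephan & Zhu (2023). They complete long matrices at sampling probability of order $(dm)^{-1/2}$ by counting paths of length two. These results concern spectra rather than nonlinear kernel dynamics.

**Non-Gaussian limits.** Stable and infinitely divisible laws arise in wide networks with heavy-tailed or dependent weights (Favaro et al., 2020; Lee et al., 2022; Touboul, 2026). We borrow two classical ideas: Kolmogorov's representation of infinitely divisible laws by size-biased measures, and Raikov's link between Gaussian limits and concentration of sums of squares (Gnedenko & Kolmogorov, 1954). Corollary 4 uses the contraction method for distributional equations (Rösler, 1992).

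## 3 Main results

### 3.1 Assumptions

**Assumption 1.** *We have $d,m\to\infty$ and $d/m\to0$. The entries of $\mathsf V^{(0)},\mathsf V^{(1)},\dots$ are independent copies of a variable $\xi$ with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. The law of $\xi$ may depend on $n$.*

**Assumption 2.** *The step sizes are deterministic, and $\beta^{(t)}\to1$ for each $t$.*

For a fixed matrix $\psi$, let $P[\psi]$ be the law of the preactivation $\psi^\top V\in\mathbb R^N$, where $V^\top$ is a fresh row. This law has mean zero and covariance $\psi^\top\psi$.

**Assumption 3.** *The data and $\psi^{(0)}$ are jointly independent of the bases. The following hold in probability, with deterministic limits.*

*(a) The empirical law of $y_1,\dots,y_d$ converges in $\mathcal W_2$ to the law of a vector $Y$.*

*(b) $\overline\Psi^{(0)}\to\Psi^{(0)}$, and $P[\psi^{(0)}]$ converges weakly to a law $P^{(0)}$.*

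Part (a) holds for square integrable i.i.d. data, and gives $C=\mathbb EYY^\top$ and $\mu=\mathbb EY$. A *Gaussian initial guess* has i.i.d. $\mathcal N(0,\Psi^{(0)}/m)$ rows, independent of the data and bases.

**Definition 1.** *The activations have growth order $q\in[0,1]$ if $|\rho(x)|+|\sigma(x)|\le K(1+|x|^q)$ for some constant $K$. For a scale $s=s_n$ and for $q\in(0,1]$, define the conditions*
$$\mathrm L(s):\quad\mathbb E\big[\xi^2;|\xi|>\varepsilon s\big]\to0\ \text{ for every }\varepsilon>0,$$
$$\mathrm M(q):\quad\mathbb E\min\big\{|\xi|^{2+2q},\,dm^{1+q}\big\}=o(m^q).$$
*Condition $\mathrm M(0)$ imposes no restriction.*

### 3.2 When is the Gaussian update rule valid?

**Theorem 2.** *Suppose Assumption 1 holds, and fix $q\in[0,1]$. The following are equivalent.*

*(i) For every model with continuous activations of growth order $q$, every $\lambda$ and $N$, all step sizes and data satisfying Assumptions 2 and 3(a), and every Gaussian initial guess,*
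$$\overline\Psi^{(t)}\to\mathsf G^t(\Psi^{(0)})\quad\text{in probability, for every }t\ge1.$$

*(ii) The same statement holds for $t=1$ and $t=2$.*

*(iii) Conditions $\mathrm L((dm)^{1/4})$ and $\mathrm M(q)$ hold.*

Necessity concerns the whole class of models, since an individual model may be insensitive to the basis. Appendix D locates the failures. If $\mathrm L(\sqrt m)$ fails, then $\mathsf G$ is wrong at the first step for some bounded model. If $\mathrm L(\sqrt m)$ holds but $\mathrm L((dm)^{1/4})$ fails, then it is right at the first step for all bounded continuous models, and wrong at the second for some.

### 3.3 An update rule beyond the Gaussian case

Let $S$ and $S'$ be independent with the size-biased law $\mathbb P(S\in dx)=x^2\,\mathbb P(\xi\in dx)$. Condition $\mathrm L(s)$ says that $S/s\to0$ in probability. Define
$$W=SS'/\sqrt{dm}.$$
We regard $W$ as taking values in the compact space $\mathbb R\cup\{\infty\}$. Every subsequence therefore has a further subsequence along which its law converges to some $\Pi$.

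Define
$$J(w,x)=\frac{e^{\mathrm iwx}-1-\mathrm iwx}{w^2},\qquad J(0,x)=-\frac{x^2}2,\qquad J(\infty,x)=0.$$
For a square integrable random vector $F$, let $\mathcal I_\Pi(F)$ be the law with characteristic function
$$u\mapsto\exp\Big(\mathbb E\int J(w,u^\top F)\,\Pi(dw)\Big).\tag{3}$$
This law is infinitely divisible. Its Gaussian part has covariance $\Pi(\{0\})\mathbb EFF^\top$. Its Lévy measure is the image of $w^{-2}\Pi(dw)\otimes\mathrm{Law}(F)$, restricted to $w\notin\{0,\infty\}$, under $(w,F)\mapsto wF$. It has mean zero and covariance $\Pi(\mathbb R)\mathbb EFF^\top$.

The update rule on laws is
$$F^{(t)}=f(Y,Z^{(t)}),\qquad\Psi^{(t+1)}=\mathbb E\big[F^{(t)}F^{(t)\top}\big],\qquad P^{(t+1)}=\mathcal I_\Pi(F^{(t)}),\tag{4}$$
where $Z^{(t)}\sim P^{(t)}$ is independent of $Y$.

**Assumption 4.** *The activations are Borel functions, and are almost surely continuous at $Z_a^{(t)}$ for every $a$ and $t$.*

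**Theorem 3.** *Suppose Assumptions 1–4 and $\mathrm L(\sqrt m)$ hold, and the law of $W$ converges to $\Pi$. Suppose also that one of the following holds.*

*(a) The activations have growth order $q\in[0,1]$ and $\mathrm M(q)$ holds. If $q=1$, then additionally $\Pi(\{\infty\})=0$ and $P^{(0)}$ has covariance $\Psi^{(0)}$.*

*(b) We have $\mathbb E\exp(\xi^2/K)\le2$ for a constant $K>0$ independent of $n$, and $(|\rho(x)|+|\sigma(x)|)e^{-\varepsilon x^2}$ is bounded for every $\varepsilon>0$.*

*Then equation 4 is well defined, and for every $t$,*
$$\overline\Psi^{(t)}\to\Psi^{(t)}\quad\text{and}\quad P[\psi^{(t)}]\to P^{(t)}\text{ weakly},$$
*both in probability.*

If $\Pi=\delta_0$, then $P^{(t)}=\mathcal N(0,\Psi^{(t)})$ and $\Psi^{(t+1)}=\mathsf G(\Psi^{(t)})$ for all $t\ge1$, even when $P^{(0)}$ is not Gaussian. For Gaussian bases, case (b) recovers the rule of Tsuchida & Ong. Our continuity, pointwise growth and $\mathcal W_2$ hypotheses are regularity conditions in addition to their moment assumptions.

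**Corollary 4.** *Suppose Assumptions 1 and 3 and $\mathrm L(\sqrt m)$ hold, the law of $W$ converges to $\Pi$, and the step sizes are deterministic with $\sup_t|\beta^{(t)}-1|\to0$. Let $\rho$ and $\sigma$ be bounded, with Lipschitz constants $L_\rho$ and $L_\sigma$ satisfying*
$$\theta^2\triangleq\lambda^{-2}\max_a\mathbb E(L_\rho|Y_a|+L_\sigma)^2<1.$$
*Then equation 4 has a unique fixed point $(P^*,\Psi^*)$ among laws with finite second moments. For every sequence $t_n\to\infty$, we have $\overline\Psi^{(t_n)}\to\Psi^*$ in probability.*

The corollary covers the error function model of Tsuchida & Ong when $\lambda$ is large enough.

### 3.4 Examples

**Sparse bases.** Let $\xi=\pm p^{-1/2}$ with probability $p/2$ each, and $\xi=0$ otherwise, as in sparse random projections (Li et al., 2006). Suppose $pm\to\infty$, so that $\mathrm L(\sqrt m)$ and every $\mathrm M(q)$ hold. Here $W=\pm1/(p\sqrt{dm})$. Take continuous activations of growth order $q\le1$ and a Gaussian initial guess, and let $p\sqrt{dm}\to c$.

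- If $c=\infty$, the kernel follows $\mathsf G$.
- If $0<c<\infty$, equation 4 becomes
$$Z^{(t+1)}\overset{\mathrm{law}}=\frac1c\sum_{k=1}^{\mathrm{Poisson}(c^2)}\epsilon_k\,f(Y_k,Z_k^{(t)}),$$
with independent uniform signs $\epsilon_k$ and independent copies $(Y_k,Z_k^{(t)})$.
- If $c=0$ and $q<1$, then $\Psi^{(t)}=\mathsf G(0)$ for all $t\ge2$.

No other entry law permits greater sparsity. If $\mathbb P(\xi\ne0)=p$ and $\mathrm L((dm)^{1/4})$ holds, then $1\le p\varepsilon^2\sqrt{dm}+o(1)$ for every $\varepsilon>0$. The expected number $k=pdm$ of nonzero entries must therefore satisfy $k/\sqrt{dm}\to\infty$.

**Heavy-tailed bases.** A fixed standardised law always satisfies $\mathrm L((dm)^{1/4})$. Suppose $\mathbb P(|\xi|>x)\asymp x^{-\nu}$ with $\nu>2$, and $d\asymp m^\gamma$ with $0<\gamma<1$. Let $q>0$. If $\nu<2+2q$, the expectation in $\mathrm M(q)$ has order $(dm^{1+q})^{1-\nu/(2+2q)}$. Otherwise it is $O(\log m)$. Hence $\mathrm M(q)$ holds exactly when
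$$\nu>\frac{2(1+q)(1+\gamma)}{1+q+\gamma}.$$
For linear growth and the scaling $m=d^{3/2}$ used in the experiments of Tsuchida & Ong, the threshold is $\nu>5/2$.

**The ReLU nonlinearity.** For the Gaussian family with $R=\mathrm{ReLU}$, the activation $\rho$ is the Heaviside function and $\sigma=\mathrm{ReLU}$. Assume $\mathrm L((dm)^{1/4})$ and $\mathrm M(1)$, and take a Gaussian initial guess with all $\Psi^{(0)}_{aa}>0$. By induction,
$$\Psi_{aa}^{(t+1)}=\lambda^{-2}\mathbb E\big[(Y_a-Z_a^{(t)})^2;Z_a^{(t)}>0\big]>0.$$
Assumption 4 therefore holds, and Theorem 3 gives the rule $\mathsf G$ despite the discontinuity.

## 4 Conclusion

For standardised i.i.d. bases and continuous activations of at most linear growth, we found exactly when the Gaussian DEKer update is valid across models. Under Lindeberg's condition at the scale $\sqrt m$ and the hypotheses of Theorem 3, it is one member of a family of recursions on infinitely divisible laws. The results are asymptotic and give no rates. When $\mathrm L(\sqrt m)$ fails, we show that $\mathsf G$ fails but do not identify a replacement.

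## References

- S. Bai, J. Z. Kolter and V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.
- Z. D. Bai and Y. Q. Yin. Convergence to the semicircle law. *Annals of Probability*, 1988.
- K. Balasubramanian and N. Ross. Finite-dimensional Gaussian approximation for deep neural networks: universality in random weights. arXiv:2507.12686, 2025.
- L. Celli. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539, 2026.
- B. B. Chen and G. M. Pan. Convergence of the largest eigenvalue of normalized sample covariance matrices when p and n both tend to infinity with their ratio converging to zero. arXiv:1211.5479, 2012.
- R. Dwivedi and T. Kim. Universality of approximate message passing under a fourth-moment tail condition. arXiv:2610.28971, 2026.
- S. Favaro, S. Fortini and S. Peluchetti. Stable behaviour of infinitely wide deep neural networks. arXiv:2003.00394, 2020.
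- R. Gheissari and A. Jagannath. Universality of high-dimensional scaling limits of stochastic gradient descent. arXiv:2512.13634, 2025.
- F. Giovagnini, S. Kotitsas and M. Romito. Universality in deep neural networks: an approach via the Lindeberg exchange principle. arXiv:2605.02771, 2026.
- B. V. Gnedenko and A. N. Kolmogorov. *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley, 1954.
- E. Golikov and G. Yang. Non-Gaussian tensor programs. *NeurIPS*, 2022.
- B. Hanin. Random neural networks in the infinite width limit as Gaussian processes. *Annals of Applied Probability*, 2023.
- H. Lee, F. Ayed, P. Jung, J. Lee, H. Yang and F. Caron. Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. arXiv:2205.08187, 2022.
- P. Li, T. Hastie and K. Church. Very sparse random projections. *KDD*, 2006.
- U. Rösler. A fixed point theorem for distributions. *Stochastic Processes and their Applications*, 1992.
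- L. Stephan and Y. Zhu. A non-backtracking method for long matrix and tensor completion. arXiv:2304.02077, 2023.
- J. Touboul. Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang. arXiv:2610.38893, 2026.
- R. Tsuchida and C. S. Ong. Stochastic gradient updates yield deep equilibrium kernels. *Transactions on Machine Learning Research*, 2023.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- T. Wang, X. Zhong and Z. Fan. Universality of approximate message passing algorithms and tensor networks. arXiv:2206.13037, 2022.

## A Table of notations

| Symbol | Name | Description |
|---|---|---|
| $\overline\Psi^{(t)},\Psi^{(t)}$ | Finite and limiting kernels | As in § 2.2 and equation 4. |
| $P[\psi],P^{(t)}$ | Preactivation laws | As in § 3.1 and equation 4. |
| $V_i,V$ | Rows, as column vectors | $V=(\xi_1,\dots,\xi_m)^\top$ is a generic row. |
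| $\ell_i,\ell$ | Squared row lengths | $\lVert V_i\rVert^2/m$ and $\lVert V\rVert^2/m$. |
| $S,W,\Pi$ | Size-biased entry, product and limit law | As in § 3.3. |
| $\psi_j$ | Feature coordinate | The $j$th row of $\psi$, as a vector in $\mathbb R^N$. |

## B Tools for sums of independent rows

Assumption 1 is in force in all appendices, and we take $n$ large enough that $d\le m$. We begin with a bound that allows each coefficient to depend on its own row.

**Lemma 5.** *If $U_i\in\mathbb R^N$ is a function of $V_i$ alone, then*
$$\frac1{dm}\mathbb E\Big\|\sum_iV_iU_i^\top\Big\|^2\le\frac1d\sum_i\mathbb E\big[(1+\ell_i)\|U_i\|^2\big].$$

*Proof.* We may assume the right side is finite. The entries of $V_i$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\mathbb EV_iU_i^\top\|^2\le\mathbb E\|U_i\|^2$. By independence of the rows,
$$\mathbb E\Big\|\sum_iV_iU_i^\top\Big\|^2\le m\sum_i\mathbb E[\ell_i\|U_i\|^2]+\Big(\sum_i\|\mathbb EV_iU_i^\top\|\Big)^2.$$
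The last term is at most $d\sum_i\mathbb E\|U_i\|^2$, and $d\le m$. □

Next is a uniform law of large numbers within a row.

**Lemma 6.** *Suppose $\mathrm L(\sqrt m)$ holds. Let $k=k_n:\mathbb R\times[-B,B]\to\mathbb C$ be measurable, bounded by $K$, and $K$-Lipschitz in its second argument, with $B$ and $K$ fixed. Then*
$$\mathbb E\sup_{|x|\le B}\Big|\frac1m\sum_j\xi_j^2k(\xi_j,x)-\mathbb Ek(S,x)\Big|\to0.$$
*In particular, $\ell\to1$ in $L^1$.*

*Proof.* We have $\mathbb Ek(S,x)=\mathbb E\xi^2k(\xi,x)$. Fix $x$ and split the average according to whether $|\xi_j|\le\varepsilon\sqrt m$. The first part has variance at most $K^2\varepsilon^2$. The expected error at $x$ is thus at most $K\varepsilon+2K\mathbb E[\xi^2;|\xi|>\varepsilon\sqrt m]$, and so tends to zero.

The error is $K(\ell+1)$-Lipschitz in $x$, and $\mathbb E\ell=1$. A finite net in $[-B,B]$ gives the uniform statement. Taking $k=1$ gives the last claim. □

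For a real random variable $D$, define
$$h_D(x)=\mathbb EJ(D,x),\qquad\omega_D(r)=\mathbb E\min\{2,|D|r\}\quad(r\ge0).$$
The function $\omega_D$ is concave and nondecreasing.

**Lemma 7.** *For real $x$ and $\delta$, we have $|h_D'(x)|\le|x|$, $|h_D(x)|\le x^2/2$, and*
$$|h_D(x)+x^2/2|\le\tfrac12x^2\omega_D(|x|),\tag{5}$$
$$|h_D(x+\delta)-h_D(x)-h_D'(x)\delta-h_D(\delta)|\le\tfrac12\delta^2\omega_D(|x|).\tag{6}$$
*For every fixed $\phi\in\mathbb R^m$,*
$$\Big|\mathbb Ee^{\mathrm i\phi^\top V}-\exp\Big(\sum_jh_S(\phi_j)\Big)\Big|\le\tfrac18\|\phi\|^2\max_j\phi_j^2.\tag{7}$$

*Proof.* We have $h_D(0)=h_D'(0)=0$ and $h_D''(x)=-\mathbb Ee^{\mathrm iDx}$. Hence $|h_D''|\le1$ and $|h_D''(x+s)-h_D''(s)|\le\omega_D(|x|)$. Taylor's formula gives the first three bounds. The expression inside the modulus in equation 6 equals
$$\delta^2\int_0^1(1-r)\big(h_D''(x+r\delta)-h_D''(r\delta)\big)\,dr,$$
which gives the fourth.

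Since $\mathbb E\xi=0$, we have $1+h_S(x)=\mathbb Ee^{\mathrm i\xi x}$. Thus $\mathrm{Re}\,h_S\le0$, and both $1+h_S$ and $e^{h_S}$ have modulus at most one. They differ by at most $|h_S(x)|^2/2\le x^4/8$. Telescoping the two products proves equation 7. □

Our last tool passes from convergence in probability to convergence of conditional means.

**Lemma 8.** *Let $U\ge0$ converge in probability to a constant $c$. Suppose $M=\mathbb E[U\mid\mathsf V]$ is almost surely finite and $\mathbb E[U^2\mid\mathsf V]\le KM^2$ for a fixed $K$. Then $M\to c$ in probability.*

*Proof.* The Paley–Zygmund inequality gives $\mathbb P(U\ge M/2\mid\mathsf V)\ge1/(4K)$, so $M$ is tight. By Cauchy–Schwarz,
$$|M-c|\le\varepsilon+(\sqrt KM+c)\,\mathbb P(|U-c|>\varepsilon\mid\mathsf V)^{1/2}.$$
The last factor tends to zero in probability for each $\varepsilon>0$. □

## C Analysis

As in Tsuchida & Ong (2023), the step size makes the first term of equation 1 negligible. To analyse the second term, we add its rows one at a time. Equation 6 shows that a sum of $h_D$ over coordinates is almost additive under this operation (Lemma 9). Three choices of $D$ then identify the kernel, show that no coordinate is large, and identify the next preactivation law (Lemma 10). This argument needs bounded coefficients, and Lemma 11 removes that restriction.

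### C.1 One step with bounded coefficients

**Lemma 9.** *Suppose $\mathrm L(\sqrt m)$ holds. Let $x_i$ be a real function of $V_i$ with $|x_i|\le B$, for a fixed $B$. Set $\phi=(dm)^{-1/2}\sum_ix_iV_i$. Let $D$ be independent of $S$, with $D/\sqrt m\to0$ in probability, and define $\Lambda_D(x)=\mathbb EJ(SD/\sqrt{dm},x)$. Then*
$$\mathbb E\Big|\sum_jh_D(\phi_j)-\frac1d\sum_i\Lambda_D(x_i)\Big|\to0.$$

*Proof.* Put $\delta_i=x_iV_i/\sqrt{dm}$ and $s_i=\sum_{k<i}\delta_k$. The vector $s_i$ is independent of $V_i$, and Lemma 5 gives $\mathbb E\|s_i\|^2\le2B^2$. Telescoping and applying equation 6,
$$\sum_jh_D(\phi_j)=\sum_{i,j}h_D(\delta_{ij})+\sum_{i,j}h_D'(s_{ij})\delta_{ij}+\mathcal R,\qquad|\mathcal R|\le\tfrac12\sum_{i,j}\delta_{ij}^2\,\omega_D(|s_{ij}|).$$
We treat the three terms in reverse order.

Since $\delta_{ij}^2\le B^2V_{ij}^2/(dm)$, independence and Jensen's inequality give
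$$\mathbb E|\mathcal R|\le\frac{B^2}{2dm}\sum_{i,j}\mathbb E\,\omega_D(|s_{ij}|)\le\frac{B^2}2\,\omega_D\big(B\sqrt{2/m}\big)\to0.$$

Conditional on $s_i$, the second moment of $\sum_jh_D'(s_{ij})V_{ij}$ is at most $\|s_i\|^2$. Therefore
$$\mathbb E\Big|\sum_{i,j}h_D'(s_{ij})\delta_{ij}\Big|\le\frac B{\sqrt{dm}}\sum_i(\mathbb E\|s_i\|^2)^{1/2}\le B^2\sqrt{2d/m}\to0.$$

Finally, set $k(v,x)=\mathbb EJ(vD/\sqrt{dm},x)$. The identity $J(w,vx)=v^2J(wv,x)$ gives
$$\sum_{i,j}h_D(\delta_{ij})=\frac1d\sum_i\frac1m\sum_jV_{ij}^2k(V_{ij},x_i).$$
For $|x|\le B$, the function $k$ is bounded by $B^2/2$ and is $B$-Lipschitz in $x$. Lemma 6 replaces the inner average by $\Lambda_D(x_i)$, with an $L^1$ error tending to zero uniformly in $i$. The supremum in that lemma is what permits $x_i$ to depend on $V_i$. □

The next two lemmas concern the following *one-step setting*.

- Condition $\mathrm L(\sqrt m)$ holds, and the law of $W$ converges to $\Pi$.
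- The data are deterministic and satisfy Assumption 3(a).
- The matrix $\psi$ is deterministic, $\psi^\top\psi\to\Psi$, and $P[\psi]\to P$ weakly.
- The activations are almost surely continuous at each coordinate of $Z\sim P$.

We write $F_i=f(y_i,\psi^\top V_i)$ and $F=f(Y,Z)$, with $Y$ and $Z$ independent. A superscript $B$ denotes projection onto the ball of radius $B$. Define
$$\Delta=\frac1{\sqrt{dm}}\sum_iV_iF_i^\top,\qquad\Delta_B=\frac1{\sqrt{dm}}\sum_iV_i(F_i^B)^\top.$$
Let $I$ be uniform on $\{1,\dots,d\}$ and independent of the basis. Then $y_I$ and $V_I$ are independent. By the continuous mapping theorem, $F_I$ converges in law to $F$.

**Lemma 10.** *In the one-step setting, fix $B$. In probability, $\Delta_B^\top\Delta_B\to\mathbb E[F^B(F^B)^\top]$, and the characteristic function of $P[\Delta_B]$ converges at each point to that of $\mathcal I_\Pi(F^B)$.*

*Proof.* Fix $u\in\mathbb R^N$. Put $x_i=u^\top F_i^B$, $x=u^\top F^B$ and $\phi=\Delta_Bu$. We apply Lemma 9 with $D=0$, $D=1$ and $D=S'$. The law of $SD/\sqrt{dm}$ converges to $\Pi_D=\delta_0$, $\delta_0$ and $\Pi$ respectively.

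The function $J$ is continuous in its first argument on $\mathbb R\cup\{\infty\}$. Hence $\Lambda_D$ converges pointwise to $\int J(w,\cdot)\,\Pi_D(dw)$. The convergence is uniform on compact sets, by the derivative bound in Lemma 7.

The variables $\Lambda_D(x_i)$ are independent and uniformly bounded, so their average has variance $O(1/d)$. Since $x_I$ converges in law to $x$, we obtain
$$\sum_jh_D(\phi_j)\to\mathbb E\int J(w,x)\,\Pi_D(dw)\quad\text{in probability}.\tag{8}$$

For $D=0$, equation 8 says $\|\phi\|^2\to\mathbb Ex^2$. Polarisation in $u$ gives the first claim.

Subtracting the case $D=0$ from the real part of the case $D=1$ gives
$$\sum_j\big(\cos\phi_j-1+\phi_j^2/2\big)\to0.$$
Each summand vanishes at zero and is strictly increasing in $|\phi_j|$. Thus $\max_j|\phi_j|\to0$ in probability.

The second claim now follows from equation 7 and the case $D=S'$ of equation 8. □

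### C.2 Removing the bound

**Lemma 11.** *In the one-step setting, suppose one of the following holds.*

*(a) The activations have growth order $q\in[0,1]$ and $\mathrm M(q)$ holds. If $q=1$, then $P$ has covariance $\Psi$.*

*(b) The hypotheses in Theorem 3(b) hold.*

*Then $\mathbb E\|F\|^2<\infty$, and for every $\varepsilon>0$,*
$$\lim_{B\to\infty}\limsup_n\mathbb P(\|\Delta-\Delta_B\|>\varepsilon)=0.$$

*Proof.* Write $z=\psi^\top V$. We will find a function $H$ with $\|f(y,z)\|\le(1+\|y\|)H(z)$, and an event $\mathcal E$ determined by $V$, such that
$$d\,\mathbb P(\mathcal E^c)\to0\quad\text{and}\quad(1+\ell)H(z)^2\mathbf 1_{\mathcal E}\text{ is uniformly integrable in }n.\tag{9}$$

**Equation 9 suffices.** Let $\mathcal E_i$ be the corresponding event for row $i$. The variables $(1+\|y_I\|)^2$ are uniformly integrable, by $\mathcal W_2$ convergence. Products of independent uniformly integrable families are uniformly integrable. Hence so is
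$$Q=(1+\ell_I)\|F_I\|^2\mathbf 1_{\mathcal E_I}.$$
Fatou's lemma gives $\mathbb E\|F\|^2<\infty$.

All the events $\mathcal E_i$ hold with probability tending to one. Apply Lemma 5 to $U_i=(F_i-F_i^B)\mathbf 1_{\mathcal E_i}$. Markov's inequality gives
$$\mathbb P(\|\Delta-\Delta_B\|>\varepsilon)\le d\,\mathbb P(\mathcal E^c)+\varepsilon^{-2}\mathbb E[Q;Q>B^2],$$
which proves the claim. It remains to establish equation 9.

**Case (a) with $q=0$.** Take $H$ constant and $\mathcal E$ the sure event. By Lemma 6, $\ell$ is uniformly integrable.

**Case (a) with $q>0$.** Take $H(z)$ to be a multiple of $1+\|z\|^q$. Define $\tau$ by $\tau^{2+2q}=dm^{1+q}$, and let $\mathcal E=\{\max_j|\xi_j|\le\tau\}$. Condition $\mathrm M(q)$ gives
$$d\,\mathbb P(\mathcal E^c)\le dm\,\mathbb P(|\xi|>\tau)\to0,\qquad\kappa\triangleq\mathbb E\big[|\xi|^{2+2q};|\xi|\le\tau\big]=o(m^q).$$

The variables $\|z\|^{2q}$ are uniformly integrable. For $q<1$, this follows because $\mathbb E\|z\|^2$ is bounded. For $q=1$, it follows from convergence in law together with $\mathbb E\|z\|^2\to\operatorname{tr}\Psi=\mathbb E\|Z\|^2$. Since $\ell$ is also uniformly integrable, it suffices to show that
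$$\lim_{M\to\infty}\limsup_n\mathbb E\big[\ell\|z\|^{2q};\|z\|>M,\ \mathcal E\big]=0.$$

Let $z^{[j]}=z-\xi_j\psi_j$, which is independent of $\xi_j$. Considering the larger of $\|\xi_j\psi_j\|$ and $\|z^{[j]}\|$, we find
$$\|z\|^{2q}\mathbf 1_{\{\|z\|>M\}}\le4\|\xi_j\psi_j\|^{2q}+4\|z^{[j]}\|^{2q}\mathbf 1_{\{\|z^{[j]}\|>M/2\}}.$$
Multiply by $\xi_j^2\mathbf 1_{\{|\xi_j|\le\tau\}}/m$, sum over $j$ and take expectations. This gives
$$\mathbb E\big[\ell\|z\|^{2q};\|z\|>M,\ \mathcal E\big]\le\frac{4\kappa}m\sum_j\|\psi_j\|^{2q}+\frac4m\sum_j\mathbb E\big[\|z^{[j]}\|^{2q};\|z^{[j]}\|>M/2\big].$$
By Hölder's inequality, the first term is at most $4\kappa m^{-q}\|\psi\|^{2q}\to0$.

For the second term, let $j$ be an independent uniform index. Then $\mathbb E\|z-z^{[j]}\|^2=\|\psi\|^2/m\to0$. Hence $\|z^{[j]}\|^{2q}$ inherits uniform integrability from $\|z\|^{2q}$. The second term therefore vanishes as $M\to\infty$, uniformly in $n$.

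**Case (b).** A sum of independent centred sub-Gaussian variables has squared sub-Gaussian norm at most an absolute constant times the sum of their squared norms (Vershynin, 2018, Proposition 2.6.1). The coordinates of $z$ thus have bounded sub-Gaussian norms. Choose $\varepsilon_0>0$ with $\sup_n\mathbb Ee^{8\varepsilon_0\|z\|^2}<\infty$.

Take $H(z)$ to be a multiple of $e^{\varepsilon_0\|z\|^2}$, and $\mathcal E$ the sure event. Since $\mathbb E\ell^4\le\mathbb E\xi^8$ is bounded, Cauchy–Schwarz shows that $(1+\ell)H(z)^2$ is bounded in $L^2$. □

### C.3 Iterating the update

*Proof of Theorem 3.* First consider the one-step setting under the hypotheses of Lemma 11. Let $\psi^+=(1-\beta)\psi+\beta\Delta$ with $\beta\to1$. Lemmas 10 and 11 show that $\|\Delta\|$ is tight. Consequently
$$\lim_{B\to\infty}\limsup_n\mathbb P(\|\psi^+-\Delta_B\|>\varepsilon)=0.$$

For any matrices $\psi_1$ and $\psi_2$, the Gram matrices differ by at most $(\|\psi_1\|+\|\psi_2\|)\|\psi_1-\psi_2\|$. The characteristic functions of $P[\psi_1]$ and $P[\psi_2]$ differ at $u$ by at most $\|u\|\|\psi_1-\psi_2\|$. We may therefore let $B\to\infty$ in Lemma 10, using $|J(w,x)|\le x^2/2$ and dominated convergence in equation 3. We obtain, in probability,
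$$\psi^{+\top}\psi^+\to\mathbb EFF^\top,\qquad P[\psi^+]\to\mathcal I_\Pi(F)\text{ weakly}.\tag{10}$$
To justify the second statement, take any subsequence. Along a further subsequence, the Gram matrices and the characteristic functions at all rational points converge almost surely. The characteristic functions are then equi-Lipschitz, so they converge everywhere, and Lévy's continuity theorem applies.

We now use induction on $t$. The case $t=0$ is Assumption 3(b). Suppose the claim holds at time $t$. Every subsequence has a further subsequence along which the empirical data law, $\overline\Psi^{(t)}$ and $P[\psi^{(t)}]$ converge almost surely. Condition on the data and $\psi^{(t)}$, which are independent of $\mathsf V^{(t)}$. This gives the one-step setting with $P=P^{(t)}$ and $\Psi=\Psi^{(t)}$.

When $q=1$ in case (a), Lemma 11 also requires that $P^{(t)}$ have covariance $\Psi^{(t)}$. This is assumed for $t=0$, and follows from $\Pi(\mathbb R)=1$ for $t\ge1$.

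Thus equation 10 holds conditionally. Bounded convergence removes the conditioning and proves the claim at time $t+1$. □

**Lemma 12.** *Under $\mathrm L(\sqrt m)$, a Gaussian initial guess satisfies Assumption 3(b) with $P^{(0)}=\mathcal N(0,\Psi^{(0)})$.*

*Proof.* The Gram matrix converges by the law of large numbers. Fix $u$ and write $\phi=\psi^{(0)}u$. Its coordinates are independent copies of $g/\sqrt m$, where $g\sim\mathcal N(0,u^\top\Psi^{(0)}u)$. By equation 5 and dominated convergence,
$$\mathbb E\Big|\sum_jh_S(\phi_j)+\tfrac12\|\phi\|^2\Big|\le\tfrac12\mathbb E\big[g^2\omega_S(|g|/\sqrt m)\big]\to0.$$
Also $\max_j|\phi_j|\to0$ in probability. Equation 7 gives convergence of the characteristic functions, and weak convergence follows as for equation 10. □

*Proof of Corollary 4.* Let $\mathcal T$ be the map $P^{(t)}\mapsto P^{(t+1)}$. Take an optimal $\mathcal W_2$ coupling $(Z,Z')$ of laws $P$ and $P'$, independent of $Y$. Set $F=f(Y,Z)$ and $F'=f(Y,Z')$. By equation 3, the law $\mathcal I_\Pi((F,F'))$ on $\mathbb R^{2N}$ couples $\mathcal TP$ and $\mathcal TP'$. Its covariance gives
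$$\mathcal W_2(\mathcal TP,\mathcal TP')^2\le\Pi(\mathbb R)\,\mathbb E\|F-F'\|^2\le\theta^2\,\mathcal W_2(P,P')^2.$$
Banach's fixed point theorem gives a unique fixed point $P^*$. The map $P\mapsto\mathbb EFF^\top$ is $\mathcal W_2$-Lipschitz, and $\Psi^*$ is its value at $P^*$.

Passing to subsequences and conditioning as above, we may treat the data and $\psi^{(0)}$ as deterministic. Since the activations are bounded, Lemma 5 gives
$$(\mathbb E\|\psi^{(t+1)}\|^2)^{1/2}\le|1-\beta^{(t)}|\,(\mathbb E\|\psi^{(t)}\|^2)^{1/2}+K|\beta^{(t)}|,$$
with $K$ independent of $n$ and $t$. Hence $\sup_t\mathbb E\|\psi^{(t)}\|^2\le K'$ for a constant $K'$ and all large $n$.

Fix $\varepsilon,M>0$. By contraction, there is a $k$ such that $k$ steps of equation 4 give a kernel within $\varepsilon/2$ of $\Psi^*$, from every law with second moment at most $M^2$. We claim that
$$\sup_{\|\psi\|\le M}\mathbb P\big(\|\overline\Psi^{(t_n)}-\Psi^*\|>\varepsilon\ \big|\ \psi^{(t_n-k)}=\psi\big)\to0.$$
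Otherwise, choose matrices $\psi$ along a subsequence for which these probabilities stay bounded away from zero. Along a further subsequence, $\psi^\top\psi$ converges, and $P[\psi]$ converges weakly to a law with second moment at most $M^2$. Theorem 3(a) with $q=0$, applied to the last $k$ steps, gives a contradiction.

It follows that $\limsup_n\mathbb P(\|\overline\Psi^{(t_n)}-\Psi^*\|>\varepsilon)\le K'/M^2$. Let $M\to\infty$. □

## D Why are the conditions necessary?

We test the Gaussian rule on explicit models, always with $\lambda=1$ and $\beta^{(t)}=1$. Throughout this appendix, $g$ is a standard Gaussian scalar.

The *trigonometric models* have $N=1$, zero data, $A(\eta)=\eta^2/2$ and $R(x)=2\sin((x+\vartheta)/2)$, with $\vartheta\in\{0,\pi/2\}$. Their activations are bounded and continuous, and $\sigma(x)=\sin(x+\vartheta)$. Thus $f(0,z)$ is $-\sin z$ or $-\cos z$.

**Lemma 13.** *Suppose $\overline\Psi^{(1)}\to\mathsf G(\Psi^{(0)})$ in probability for both trigonometric models and every Gaussian initial guess. Then $\mathrm L(\sqrt m)$ holds.*

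*Proof.* Take $\Psi^{(0)}=s^2$ and put $z=\psi^{(0)\top}V$. Condition on $\psi^{(0)}$ and expand the square as in Lemma 5. For the two models, this gives
$$\mathbb E\overline\Psi^{(1)}=\mathbb E[\ell\sin^2z]+O(d/m)\quad\text{and}\quad\mathbb E\overline\Psi^{(1)}=\mathbb E[\ell\cos^2z]+O(d/m).$$
By Fatou's lemma,
$$\liminf\mathbb E[\ell\sin^2z]\ge\mathbb E\sin^2(sg),\qquad\liminf\mathbb E[\ell\cos^2z]\ge\mathbb E\cos^2(sg).$$
The two sequences sum to one, as do the two lower bounds. Both sequences therefore converge to their bounds, and $\mathbb E[\ell\cos2z]\to e^{-2s^2}$.

Conditional on $V$, we have $z\sim\mathcal N(0,s^2\ell)$. Hence $\mathbb E[\ell e^{-r\ell}]\to e^{-r}$ for every $r>0$. These expectations are bounded by one. Integrating over $r\in(0,1)$ gives $\mathbb Ee^{-\ell}\to e^{-1}$.

On the other hand,
$$\mathbb Ee^{-\ell}=(1-b_n/m)^m,\qquad b_n=\mathbb E\,\frac{1-e^{-S^2/m}}{S^2/m}\in[0,1].$$
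Thus $b_n\to1$. The function $(1-e^{-x})/x$ decreases strictly from one, so $S^2/m\to0$ in probability. □

**Lemma 14.** *Suppose $\mathrm L(\sqrt m)$ holds, and $\overline\Psi^{(2)}\to\mathsf G^2(1)$ in probability for the sine model with a Gaussian initial guess and $\Psi^{(0)}=1$. Then $\mathrm L((dm)^{1/4})$ holds.*

*Proof.* Let $\Pi$ be any subsequential limit of the law of $W$. Put $F=-\sin g$, which is symmetric and almost surely nonzero. Theorem 3 and Lemma 12 give
$$\Psi^{(2)}=\frac12-\frac12\exp\Big(\int\mathbb EJ(w,2F)\,\Pi(dw)\Big),\qquad\text{whereas}\qquad\mathsf G^2(1)=\frac12-\frac12e^{-2\mathbb EF^2}.$$
For real $w\ne0$, symmetry gives
$$\mathbb EJ(w,2F)=-\mathbb E\,\frac{1-\cos(2wF)}{w^2}>-2\mathbb EF^2.$$
The inequality is also strict at $w=\infty$, and is an equality at $w=0$. Thus $\Psi^{(2)}=\mathsf G^2(1)$ forces $\Pi=\delta_0$.

By compactness, $W\to0$ in probability. Finally,
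$$\mathbb P\big(|S|>\varepsilon(dm)^{1/4}\big)^2\le\mathbb P(|W|>\varepsilon^2)\to0.\qquad\square$$

**Lemma 15.** *Let $q\in(0,1]$ and suppose $\mathrm L(\sqrt m)$ holds. If the statement in Theorem 2(i) holds for $t=1$, then $\mathrm M(q)$ holds.*

*Proof.* Use the exponential family on $\{-1,1\}$ with $T(y)=y$ and $A=\log\cosh$. Let $R(x)=\int_0^x|r|^q\,dr$. The activations $\rho(x)=|x|^q$ and $\sigma(x)=|x|^q\tanh R(x)$ are continuous and have growth order $q$.

Take two inputs with data $y_i=(\epsilon_i,-\epsilon_i)$, where the $\epsilon_i$ are independent uniform signs. Let every entry of $\Psi^{(0)}$ equal one. The two initial features then coincide, and we write $z_i$ for their common preactivation in row $i$. The terms involving $\sigma$ cancel in the difference of the updated features, so
$$U\triangleq\tfrac14\big(\overline\Psi^{(1)}_{11}+\overline\Psi^{(1)}_{22}-2\overline\Psi^{(1)}_{12}\big)=\frac1{dm}\Big\|\sum_i\epsilon_i|z_i|^qV_i\Big\|^2.$$
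By hypothesis, $U\to c_q\triangleq\mathbb E|g|^{2q}$ in probability.

Conditional on $\mathsf V$, each $z_i$ is $\mathcal N(0,\ell_i)$. Hence
$$\mathbb E[U\mid\mathsf V]=\frac{c_q}d\sum_i\ell_i^{1+q}.$$
As a function of the signs, $U$ is a positive semidefinite quadratic form with trace $\frac1d\sum_i\ell_i|z_i|^{2q}$. Its second moment over the signs is at most three times the squared trace. Minkowski's inequality over the initial guess then gives
$$\mathbb E[U^2\mid\mathsf V]\le3\,\mathbb E|g|^{4q}\Big(\frac1d\sum_i\ell_i^{1+q}\Big)^2.$$
By Lemma 8, $\frac1d\sum_i\ell_i^{1+q}\to1$ in probability.

Since $\ell\to1$ in probability, the part of this average with $\ell_i\le2$ converges to one in $L^1$. The part with $\ell_i>2$ therefore converges to zero in probability.

Let $r_i=\max_jV_{ij}^2/m$. Condition $\mathrm L(\sqrt m)$ gives $r_1\to0$ in probability. Moreover,
$$\sum_j\frac{|V_{ij}|^{2+2q}}{m^{1+q}}\le\ell_ir_i^q\le\ell_i^{1+q}\mathbf 1_{\{\ell_i>2\}}+2\min\{r_i,2\}^q.$$
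Averaging over $i$, we find that a sum of $dm$ independent copies of $\zeta=|\xi|^{2+2q}/(dm^{1+q})$ tends to zero in probability. Thus $(\mathbb Ee^{-\zeta})^{dm}\to1$, which implies $dm\,\mathbb E(1-e^{-\zeta})\to0$. Since $\min\{\zeta,1\}\le2(1-e^{-\zeta})$, we obtain $dm\,\mathbb E\min\{\zeta,1\}\to0$. This is $\mathrm M(q)$. □

*Proof of Theorem 2.* Statement (i) implies (ii). Lemmas 13 and 14, together with Lemma 15 when $q>0$, show that (ii) implies (iii).

Suppose (iii) holds. Since $(dm)^{1/4}\le\sqrt m$, condition $\mathrm L(\sqrt m)$ holds. Also $W\to0$ in probability, so $\Pi=\delta_0$. By Lemma 12, Theorem 3(a) applies with $P^{(0)}=\mathcal N(0,\Psi^{(0)})$. Equation 3 gives $P^{(t)}=\mathcal N(0,\Psi^{(t)})$ for every $t$. Expanding $\mathbb E[F^{(t)}F^{(t)\top}]$ then gives equation 2, which proves (i). □
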